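# A SHARP LEVERAGE BOUND FOR THE WEIGHTED JACKKNIFE HISTOGRAM IN HOMOSCEDASTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Wu (1986) showed that his determinant-weighted jackknife estimates the variance of the least squares estimator without bias when the error variances are equal and all subsets are nonsingular. We determine how much of this property passes to the jackknife histogram. Suppose that the errors are independent with equal variances and uniformly integrable squares, that no observation dominates the estimator of a linear parameter, that a fraction $q\in(0,1)$ of the residual degrees of freedom is deleted, and that all leverages are at most $1/m\le 1/2$. The design is otherwise arbitrary, and its dimension may be proportional to the sample size. Then every limit of the standardized histogram is the convolution of $N(0,1-q^{m-1})$ with a centered distribution of expected variance at most $q^{m-1}$. An example shows that the constant is best possible for every integer $m$. For such $m$ this gives the exact worst-case limiting length of the percentile interval and the exact worst-case limiting coverage of its symmetric version.

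*Key words and phrases.* Weighted jackknife, jackknife percentile, leverage, many regressors, volume sampling, convolution theorem.

**Table of contents**

1. Introduction and summary
2. Review of past work
3. A convolution theorem and an extremal design
4. Deleting one observation at a time
5. A lower bound for the subset variance
6. The normal component
7. Proofs of the main results
8. Concluding remarks and further questions

## 1. Introduction and summary

Wu (1986) proposed to refit a regression on subsets of the observations and to weight each fit by the determinant of its information matrix. For homoscedastic errors, a scale factor involving only the sample size, the subset size and the number of regressors makes the weighted mean square unbiased, provided no subset is singular. He also proposed reading confidence intervals from the weighted histogram. These intervals undercovered in his simulation, and his closing questions ask how the subset size should be chosen and how the histogram methods can be understood.

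An unbiased mean square need not produce a correct histogram. Part of the mean square may come from nearly singular subsets of negligible total weight, and the quantiles do not see this part. Our purpose is to find how large it can be.

The answer, stated in Section 3, depends on two numbers: the fraction $q$ of residual degrees of freedom deleted, and a bound $1/m\le1/2$ on the leverages. We consider linear parameters and independent homoscedastic errors, under Lindeberg conditions and with $0<q<1$ fixed. Theorem 1 says that the limiting histogram always has a normal factor carrying a share $1-q^{m-1}$ of the true variance. The error of the histogram is therefore *exponentially* small in the reciprocal of the leverage, uniformly over designs. In particular, the histogram is consistent whenever the largest leverage tends to zero, however slowly.

Theorem 2 shows that for integer $m$ the share $q^{m-1}$ can be lost entirely, even when the variance estimator is exactly unbiased. No change of the scale factor common to all parameters repairs the loss. With half-samples, the symmetric 95% interval has worst-case limiting coverage 0.834 for $m=2$, 0.942 for $m=5$ and 0.9498 for $m=10$.

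Sections 4 and 5 contain the main argument. Removing one observation replaces the leverage bound $1/m$ by $1/(m-1)$. Combined with a submartingale inequality, this permits an induction on $m$ that loses nothing in the constant. Section 6 extracts the normal component from the resulting variance bound. Section 7 completes the proofs, and Section 8 lists further questions.

## 2. Review of past work

Let $y=X\beta+e$, where $X$ is a deterministic $n\times k$ matrix of rank $k$ and the errors are independent with mean zero and variance $\sigma^2>0$. Let $\hat\theta$ be the least squares estimator of $\theta=c^\top\beta$, $c\ne0$, and let $\sigma_n^2$ be its variance. For a subset $s$ of size $r$, $k\le r<n$, let $\hat\theta_s$ be the estimator computed from $s$. Put

$$
w_s=\frac{|X_s^\top X_s|}{\binom{n-k}{r-k}|X^\top X|},\qquad \xi=\frac{r-k+1}{n-r}.
$$

The weights sum to one, and subsets of weight zero are omitted. Theorems 1 and 3 of Wu (1986) give

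$$
\sum_s w_s\hat\theta_s=\hat\theta,\qquad E\Big[\xi\sum_s w_s(\hat\theta_s-\hat\theta)^2\Big]=\sigma_n^2. \tag{2.1}
$$

The second identity assumes that every $w_s$ is positive.

The standardized histogram is

$$
F_n(x)=\sum_s w_s\,1\{\sqrt\xi\,(\hat\theta_s-\hat\theta)/\sigma_n\le x\}.
$$

Wu's *percentile interval* of nominal level $1-2\alpha$, computed from all subsets, is

$$
[\hat\theta+\sigma_nF_n^{-1}(\alpha),\ \hat\theta+\sigma_nF_n^{-1}(1-\alpha)].
$$

The *symmetric interval* is centered at $\hat\theta$, and its half-length is the weighted $1-2\alpha$ quantile of $\sqrt\xi\,|\hat\theta_s-\hat\theta|$. Neither interval requires knowledge of $\sigma_n$.

Wu (1990) established asymptotic normality of the jackknife histogram in one-sample problems. Shao and Wu (1987) studied weighted jackknife variance estimators in regression with small leverages. For resampling pairs from a random design, Mammen (1993) proved consistency of the bootstrap under moment conditions when $k^{1+\varepsilon}/n\to0$. When $k/n$ has a positive limit, El Karoui and Purdom (2018) showed that the ordinary jackknife and the pairs bootstrap misstate the variance for Gaussian designs. Their corrections rest on assumptions about how the data are generated. See also Clarté et al. (2024).

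In numerical linear algebra the distribution $(w_s)$ is called volume sampling. Dereziński and Warmuth (2018) developed the deletion chain that we use in Section 4, and proved the inequality that replaces the second identity of (2.1) when singular subsets occur. Rhee, Byun and Seo (2026) obtained sharp bounds on the covariance of the subset fit for a fixed response. These results concern moments. They cannot bound the spread of the histogram from below, because moments may be carried by rare subsets. We know of no earlier limit theorem for $F_n$ over arbitrary designs with nonvanishing leverage.

## 3. A convolution theorem and an extremal design

To see where the constant comes from, consider one cell of size $m$ in a large one-way layout. The weights force one of its observations to be retained. Each of the others is deleted, nearly independently, with probability close to $q=(n-r)/(n-k+1)$. The variance of the cell mean is thus inflated on average by

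$$
E\,\frac{m}{1+\mathrm{Bin}(m-1,1-q)}=\frac{1-q^m}{1-q}. \tag{3.1}
$$

The factor $\xi=(1-q)/q$ is calibrated for an inflation of $1/(1-q)$, so it leaves a relative deficit $q^{m-1}$. We shall show that no design with the same leverage bound is worse.

Let $\mathcal H$ be the column space of $X$, let $H$ be the orthogonal projection on it, and put $h_i=H_{ii}$. Write

$$
(\hat\theta-\theta)/\sigma_n=\langle a,e\rangle/\sigma,\qquad a\in\mathcal H,\quad \|a\|=1 .
$$

All of $X,k,r,c$ may depend on $n$. Limits are taken under the following conditions.

- **(C1)** $\limsup_n\max_i h_i\le1/m$, where $m\ge2$ is a real number.
- **(C2)** $\|a\|_\infty\to0$.
- **(C3)** $(n-r)/(n-k+1)\to q\in(0,1)$.
- **(C4)** The variables $e_i^2/\sigma^2$ are uniformly integrable over $i$ and $n$.

Conditions (C2) and (C4) are the usual ones for asymptotic normality of $\hat\theta$. Throughout, put

$$
\delta=q^{m-1},\qquad \lambda=\frac{q-q^m}{1-q},\qquad\text{so that }\ \xi\lambda\to1-\delta .
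$$

**THEOREM 1.** *Under (C1)–(C4), every subsequence has a further subsequence along which*

$$
\big((\hat\theta-\theta)/\sigma_n,\ F_n\big)\ \Rightarrow\ \big(Z,\ N(0,1-\delta)*G\big).
$$

*Here $Z$ is standard normal, and $G$ is a random probability distribution, independent of $Z$, with*

$$
\int x\,dG=0\ \text{ a.s.},\qquad E\int x^2\,dG\le\delta .
$$

Probability distributions carry the topology of weak convergence. Let $z_\alpha=\Phi^{-1}(1-\alpha)$ for $0<\alpha<1/2$.

**COROLLARY 1.** *Under (C1)–(C4):*

(i) $\limsup E\sup_x|F_n(x)-\Phi(x)|\le\delta/\{4(1-\delta)\}$.

(ii) *Both intervals have length at least* $\{2z_\alpha\sqrt{1-\delta}-o_P(1)\}\sigma_n$.

(iii) *The lower limit of the coverage of the symmetric interval is at least*

$$
2\Phi\big(z_\alpha\sqrt{1-\delta}\big)-1. \tag{3.2}
$$

(iv) *Every limit point of the coverage of the percentile interval is within* $\delta/\{2(1-\delta)\}$ *of* $1-2\alpha$.

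*In particular, if $\max_i h_i\to0$ and (C2)–(C4) hold, both intervals are asymptotically exact.*

**THEOREM 2.** *Let $m\ge2$ be an integer and let $0<q<1$. There is a sequence of designs and subset sizes, with every $w_s>0$, and there are two parameters $\theta_1,\theta_2$, such that (C1)–(C3) hold for both. For all errors satisfying (C4), in probability,*

$$
F_n\Rightarrow N(0,1-\delta)\ \text{ for }\theta_1,\qquad F_n\Rightarrow N(0,1)\ \text{ for }\theta_2 .
$$

For $\theta_1$, both intervals attain the length in (ii) and have limiting coverage (3.2), although both identities in (2.1) hold exactly. Thus, for integer $m$, parts (ii) and (iii) are sharp, and parts (i) and (iv) have the right order in $\delta$. Since $\theta_1$ and $\theta_2$ belong to the same design, no replacement of $\xi$ by a function of $X$ and $r$ makes both histograms consistent.

**TABLE 1.** *Worst-case limiting coverage (3.2) of the symmetric 95% interval for $q=1/2$.*

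| Leverage bound | 1/2 | 1/3 | 1/4 | 1/5 | 1/10 |
|---|---|---|---|---|---|
| Coverage | 0.834 | 0.910 | 0.933 | 0.942 | 0.9498 |

## 4. Deleting one observation at a time

Put $M=I-H$, $\nu=n-k$, $N=\nu+1$ and $t_d=d/N$. Since $k=\sum h_i$, (C1) implies $N\to\infty$. A subscript $T$ denotes a principal submatrix or a subvector, and vectors indexed by $T$ are extended by zeros. We write $T+i$ and $T-i$ for adding and removing an index.

If $T$ is the complement of $s$, then $|X_s^\top X_s|=|X^\top X|\,|M_T|$. A deleted set of size $d$ therefore has distribution

$$
P_d(T)=|M_T|\Big/\binom{\nu}{d}.
$$

When $|M_T|>0$, the Schur complement of $M_T$ in $M$ is a projection of rank $\nu-d$. Its diagonal entries are $M_{i|T}=|M_{T+i}|/|M_T|$.

Start from $T_0=\emptyset$ and let $T_{d+1}=T_d+i$ with probability $M_{i|T_d}/(\nu-d)$. Multiplying these probabilities shows that $T_d\sim P_d$ and that the order of deletion is exchangeable. In particular, $P(i\in T_d)=dM_{ii}/\nu$.

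The coefficient vector of the subset estimator is

$$
U=a-M(M_T^{-1}a_T),\qquad (\hat\theta_s-\theta)/\sigma_n=\langle U,e\rangle/\sigma .
$$

It vanishes on $T$ and satisfies $U-a\perp\mathcal H$ and $\|U-a\|^2=a_T^\top M_T^{-1}a_T$.

We discount nearly singular subsets by a ridge, which is used only in the proofs. For $\eta>0$ define

$$
L=M+\eta I,\qquad z=L_T^{-1}a_T,\qquad K=\langle a,z\rangle,\qquad u=a-Lz .
$$

Then $u_T=0$, $0\le K\le1/\eta$, and $K\uparrow\|U-a\|^2$ as $\eta\downarrow0$. Define $L_{i|T}$ in the same way as $M_{i|T}$. It is the minimum of $x^\top Lx$ over $x$ supported on $T+i$ with $x_i=1$, so $M_{i|T}+\eta\le L_{i|T}\le1+\eta$. Put

$$
\gamma_i=1-M_{i|T}/L_{i|T}\quad(i\notin T),\qquad \gamma_i=0\quad(i\in T).
$$

Thus $\gamma_i\in[0,1]$ measures how nearly indispensable a retained observation is. Finally, let

$$
A=\sum\gamma_iu_i^2,\quad B=\sum\gamma_ia_iu_i,\quad \Pi=\sum\gamma_ia_i^2,\quad D_d=t_d-(1-t_d)K_d ,
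$$

where a subscript $d$ means evaluation at $T_d$. Since $\sum\gamma_i(u_i-ma_i)^2\ge0$,

$$
A\ge2mB-m^2\Pi. \tag{4.1}
$$

**LEMMA 1.** *We have $\langle a,u\rangle=1-\eta K$, $\|u\|^2\le1+K$ and*

$$
K(T+i)=K(T)+u_i^2/L_{i|T}. \tag{4.2}
$$

*For $d<\nu$ and any function $f$ of sets,*

$$
E(D_{d+1}\mid T_d)\ge D_d+A_d/N, \tag{4.3}
$$

$$
E[K_{d+1}f(T_{d+1})]=\frac{d+1}{\nu-d}\,E\sum_{i\notin T_d}(1-\gamma_i)a_iu_i\,f(T_d+i), \tag{4.4}
$$

*where $u$ and $\gamma$ are evaluated at $T_d$.*

**PROOF.** Since $La=\eta a$, we have $\langle a,u\rangle=1-\eta K$. Also

$$
\|u\|^2=1-2\eta K+z^\top L^2z\le1-2\eta K+(1+\eta)K\le 1+K.
$$

Block inversion gives (4.2) and $z_i(T+i)=u_i/L_{i|T}$. Hence

$$
E(K_{d+1}\mid T_d)=K_d+\frac{\|u\|^2-A_d}{\nu-d},
$$

which yields (4.3). For (4.4), write $K_{d+1}=\sum_{i\in T_{d+1}}a_iz_i$. By exchangeability, we may replace this sum inside the expectation by $d+1$ times the term of the last index deleted. Now condition on $T_d$. □

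Since $D_0=0$, (4.3) gives $ED_d\ge0$, or $EK_d\le t_d/(1-t_d)$. Letting $\eta\downarrow0$ at $d=n-r$ recovers the known inequality

$$
E\int x^2\,dF_n=\xi E\|U-a\|^2\le1. \tag{4.5}
$$

The next lemma makes an induction on leverage possible.

**LEMMA 2.** *Suppose that $h_i\le2/3$ and $d<\nu$. Let $g=(H_{ji})_{j\ne i}$. Let $D'_d$ denote $D_d$ for the design without row $i$, with unit vector $g/\|g\|$ and ridge $3\eta$. Then*

$$
E\gamma_i(T_d)\le h_i\,E'D'_d+6\eta ,
$$

*where $E'$ refers to that design's own deletion chain. The first term is absent if $h_i=0$.*

**PROOF.** The reduced design has residual projection $M'=M_{-i}-gg^\top/M_{ii}$, of rank $\nu-1$. Its column space contains $g$, and $\|g\|^2=h_iM_{ii}$. From $|M_{T+i}|=M_{ii}|M'_T|$ we obtain

$$
E[(1-\gamma_i)1\{i\notin T_d\}]=(1-d/\nu)\,E'[M_{ii}/L_{i|T}]. \tag{4.6}
$$

The Schur complement of $L_{ii}$ in $L$ is

$$
M'+\eta I+\frac{\eta\, gg^\top}{M_{ii}L_{ii}}\ \preceq\ M'+3\eta I .
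$$

Inverting $L_{T+i}$ by first eliminating $i$ therefore gives

$$
\frac{M_{ii}}{L_{i|T}}\ge\frac{M_{ii}}{L_{ii}}+\frac{M_{ii}\|g\|^2}{L_{ii}^2}K'\ge\Big(\frac{M_{ii}}{L_{ii}}\Big)^2(1+h_iK').
$$

Here $(M_{ii}/L_{ii})^2\ge1-6\eta$. Moreover,

$$
(1-d/\nu)(1+h_iE'K')=P(i\notin T_d)-h_iE'D'_d ,
$$

and this number lies in $[0,1]$. Substitution in (4.6) proves the lemma. □

We shall need two published facts about $P_d$.

First, consider the chain that drops a uniformly chosen element of $T$ and then adds one with probability proportional to $P_d$. It has spectral gap at least $1/d$ (Anari, Liu, Oveis Gharan and Vinzant (2019), Theorem 1.1 and Section 1.3). Its Dirichlet form is $E\,\mathrm{Var}(f(T_d)\mid T_{d-1})$. Consequently, with $\Gamma f(T)=\sum_{i\in T}\{f(T)-f(T-i)\}^2$,

$$
\mathrm{Var}\,f(T_d)\le d\,E\{f(T_d)-f(T_{d-1})\}^2=E\,\Gamma f(T_d). \tag{4.7}
$$

Second, let $M_1\preceq M_0$ be orthogonal projections. For $j=0,1$ let $C_j$ be a random set of size $\operatorname{rank}M_j$ with probabilities $|(M_j)_{C_j}|$. Then the two sets can be coupled so that $C_1\subset C_0$ (Lyons (2003), Theorem 6.2, together with Strassen's theorem).

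## 5. A lower bound for the subset variance

We bound $D_d$ first in expectation and then in probability. The first bound does not need (C2). This is essential, because the vector $g$ in Lemma 2 need not satisfy it.

**PROPOSITION 1.** *For real $m\ge1$ and $0<\varepsilon<1$ there is $\kappa>0$ with the following property. If $\eta\le\kappa$, $N\ge1/\kappa$ and $\max h_i\le1/m+\kappa$, then for every unit vector $a\in\mathcal H$,*

$$
ED_d\le t_d^m+\varepsilon\qquad(0\le d\le\nu). \tag{5.1}
$$

*If $m\ge2$, then also*

$$
mE\Pi_d\le t_d^{m-1}+\varepsilon\qquad(0\le d<\nu). \tag{5.2}
$$

**PROOF.** For $m=1$, use $D_d\le t_d$.

For $1<m<2$, use $K\ge2\langle a,x\rangle-x^\top Lx$ with $x_i=a_i1\{i\in T\}/M_{ii}$. (A parallel computation appears in Rhee, Byun and Seo (2026).) We have $E\langle a,x\rangle=d/\nu$ and $E\|x\|^2\le1/\min M_{ii}$. For $i\ne j$,

$$
P(i,j\in T_d)=p_2(M_{ii}M_{jj}-M_{ij}^2),\qquad p_2=\frac{d(d-1)}{\nu(\nu-1)}.
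$$

Using $Ma=0$ and the Schur product theorem,

$$
Ex^\top Mx=\frac d\nu-p_2\sum_{i,j}\frac{a_ia_jM_{ij}^3}{M_{ii}M_{jj}}\le\frac d\nu .
$$

Thus $EK_d\ge t_d-\eta/\min M_{ii}$ and $ED_d\le t_d^2+\eta/\min M_{ii}$. This gives (5.1) for small $\kappa$.

Now let $m\ge2$, and assume (5.1) for $m-1$ and every $\varepsilon$. If $h=\max h_i$, removing row $i$ produces leverages

$$
h_j+H_{ij}^2/(1-h_i)\le h/(1-h).
$$

The right side is $1/(m-1)$ at $h=1/m$. Hence Lemma 2, the induction hypothesis with a smaller $\varepsilon$, and $\sum a_i^2=1$ give (5.2) for small $\kappa$.

To prove (5.1), put $t_*=(1-\varepsilon)^{1/m}$ and suppose that $ED_d>t_d^m+\varepsilon$. Then $t_d<t_*$, so $EK_d\le1/(1-t_*)$, and $d<\nu$ for small $\kappa$. Taking $f=1$ in (4.4) gives

$$
ED_{d+1}=t_{d+1}E(B_d+\eta K_d).
$$

Since $ED_{d+1}\ge ED_d>t_{d+1}^m+\varepsilon-m/N$, we obtain $EB_d\ge t_{d+1}^{m-1}+\varepsilon/2$ for small $\kappa$. By (4.1) and (5.2), $EA_d\ge mt_{d+1}^{m-1}$. Then (4.3) gives

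$$
ED_{d+1}-t_{d+1}^m\ge ED_d-t_d^m>\varepsilon .
$$

Repeating this step eventually contradicts $t_d<t_*$. □

**PROPOSITION 2.** *For $m\ge2$, $0<q<1$ and $\varepsilon>0$ there is $\eta>0$, depending only on these three numbers, such that under (C1)–(C3)*

$$
P(K_{n-r}<\lambda-\varepsilon)\to0 .
$$

**PROOF.** Fix $0<\varepsilon<1$, and take $\kappa$ and $t_*$ as above. Choose $\eta\le\min\{\kappa,\varepsilon(1-t_*)/2\}$. Define

$$
f_d(T)=\{t_d-(1-t_d)K(T)-t_d^m-\varepsilon\}_+,\qquad \phi_d=f_d(T_d).
$$

We show that $\max_dE\phi_d^2\to0$. This gives $K_{n-r}\ge\lambda-2\varepsilon/(1-q)$ with probability tending to one, which suffices.

*Concentration of $\Pi$.* Suppose that an index $j$ is added to $T$. The diagonal entries of a Schur complement $C$ decrease by $C_{ij}^2/C_{jj}$, and these decreases sum to at most $\|C\|$. This norm is at most 1 for $M$ and at most 2 for $L$. For $i\notin T+j$,

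$$
|\Delta\gamma_i|\le(|\Delta M_{i|T}|+|\Delta L_{i|T}|)/\eta ,
$$

while $|\Delta\gamma_j|\le1$. Hence $|\Pi_{d+1}-\Pi_d|\le4\|a\|_\infty^2/\eta$.

Until $i$ is deleted, $M_{i|T}$ and $L_{i|T}$ decrease within intervals of length one. Each $\gamma_i$ therefore has total variation at most $3/\eta$ along the chain, and so does $\Pi$. By (4.7),

$$
\frac1N\sum_d\mathrm{Var}\,\Pi_d\le E\sum_d(\Pi_{d+1}-\Pi_d)^2\le\frac{12\|a\|_\infty^2}{\eta^2}\to0. \tag{5.3}
$$

*The drift of $\phi_d^2$.* We have $0\le\phi_d\le1$, and $\phi_d=0$ unless $\varepsilon<t_d<t_*$. All error terms below are uniform over this range.

Apply (4.4) to $f_d$. By (4.2), replacing $f_d(T_d+i)$ by $\phi_d$ changes the sum on the right by at most $\|a\|_\infty\|u\|^3/\eta=o(1)$. On the left, $Kf_d$ is a Lipschitz function of $K\in[0,1/\eta]$, and $E|K_{d+1}-K_d|=O(1/N)$. Rearranging,

$$
E\phi_dD_d=t_d\,E\phi_d(B_d+\eta K_d)+o(1).
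$$

On $\{\phi_d>0\}$ we have $D_d>t_d^m+\varepsilon$, and hence $\eta K_d\le\eta/(1-t_*)\le\varepsilon/2$. Therefore

$$
E\phi_dB_d\ge(t_d^{m-1}+\varepsilon/2)E\phi_d-o(1).
$$

Also $E\phi_d\Pi_d\le E\phi_d\,E\Pi_d+(\mathrm{Var}\,\Pi_d)^{1/2}$. From (4.1) and (5.2),

$$
E\phi_dA_d\ge mt_d^{m-1}E\phi_d-m^2(\mathrm{Var}\,\Pi_d)^{1/2}-o(1).
$$

Convexity of $x\mapsto x_+^2$ and (4.3) now give

$$
E\phi_{d+1}^2-E\phi_d^2\ge\frac2N E\phi_d(A_d-mt_{d+1}^{m-1})\ge-\frac2N\big\{m^2(\mathrm{Var}\,\Pi_d)^{1/2}+o(1)\big\}.
$$

Sum from $d$ up to the first index at which $t\ge t_*$, where $\phi$ vanishes. The result follows from (5.3) and the Cauchy–Schwarz inequality. □

## 6. The normal component

From now on $d=n-r$ and $T\sim P_d$. Proposition 2 shows that $U-a$ is long. This alone does not give a normal component. The length might lie in a few large coordinates, or in a few directions shared by many subsets. We show that the same lower bound holds after both contributions are removed.

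**LEMMA 3.** *For $\eta,\varepsilon>0$ there is $\omega>0$, depending on nothing else, with the following property. Let $R$ be a deterministic orthogonal projection, let $b$ be a deterministic unit vector, and put $v=R(R_T+\eta I)^{-1}b_T$. If $J$ is a random set with $\max_jP(j\in J)\le\omega$, then $E\|v_J\|^2\le\varepsilon$.*

**PROOF.** Let $I_T$ be the coordinate projection on $T$, and put $\Omega_l=(RI_T)^l$. Write $\|\cdot\|_p$ for moment norms. We claim that for deterministic $x$ and $p=2,4,8,\dots$,

$$
\sum_j\|(\Omega_lx)_j\|_p^2\le C_{l,p}\|x\|^2. \tag{6.1}
$$

For $p\ge4$ we have $\Gamma(|f|^{p/2})\le C_p\{|f|^{p-2}\Gamma f+(\Gamma f)^{p/2}\}$. By (4.7) and Young's inequality,

$$
E|f|^p\le2(E|f|^{p/2})^2+C_pE(\Gamma f)^{p/2}.
$$

Iteration gives

$$
\|f\|_p^2\le C_p(\|f\|_2^2+\|\Gamma f\|_{p/2}). \tag{6.2}
$$

We prove (6.1) by induction on $l$, simultaneously for all $p$. The case $l=0$ is trivial. For $i\in T$, expand $(RI_T-RI_{\{i\}})^l$ and group each product at its first and last factor $RI_{\{i\}}$. This expresses $\Omega_l(T)x-\Omega_l(T-i)x$ as a sum of fewer than $2^l$ terms

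$$
\chi\,(\Omega_{l'}R_{\cdot i})\,(\Omega_{l''}x)_i,\qquad l',l''<l,\quad|\chi|\le1,
$$

where $R_{\cdot i}$ is the $i$th column of $R$. By the Minkowski and Hölder inequalities,

$$
\|\Gamma(\Omega_lx)_j\|_{p/2}\le C_l\sum_{l',l''<l}\sum_i\|(\Omega_{l'}R_{\cdot i})_j\|_{2p}^2\,\|(\Omega_{l''}x)_i\|_{2p}^2 .
$$

Sum first over $j$ and then over $i$, using the induction hypothesis each time. Together with (6.2) and $\|\Omega_lx\|\le\|x\|$, this proves (6.1).

It follows by Cauchy–Schwarz that $E\|(\Omega_lb)_J\|^2\le C_{l,4}\sqrt\omega$. Now approximate $1/(x+\eta)$ uniformly on $[0,1]$ by a polynomial. Since $R(R_T)^lb_T=\Omega_{l+1}b$, the vector $v$ is within $\sqrt\varepsilon/2$ of a finite linear combination of the $\Omega_lb$ whose coefficients depend only on $\eta$ and $\varepsilon$. Take $\omega$ small. □

Call a sequence of vectors *flat* if its largest coordinate in absolute value tends to zero. For $\tau>0$ put $U^\tau_i=U_i1\{|U_i|\le\tau\}$. By (4.5), $E\|U\|^2$ is bounded. For every $x$,

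$$
|\langle U-U^\tau,x\rangle|\le\|x\|_\infty\|U\|^2/\tau. \tag{6.3}
$$

**LEMMA 4.** *Assume (C1) and (C3). For fixed $\tau>0$ and every deterministic flat sequence of unit vectors $b\in\mathbb R^n$,*

$$
\|U^\tau\|^2\ge(1+\lambda)\langle U,b\rangle^2-o_P(1).
$$

**PROOF.** Fix $0<\varepsilon<\lambda/2$. Take $\eta$ from Proposition 2 and then $\omega$ from Lemma 3. Let

$$
J=\{i:|U_i|>\tau\},\qquad W=\{i:P(i\in J)>\omega\}.
$$

The deterministic set $W$ has at most $E\|U\|^2/(\tau^2\omega)$ elements. Changing $b$ by $o(1)$ in norm, we may assume that $b_W=0$. Define

$$
\mathcal H_0=\{x\in\mathcal H:\ x\perp a,\ x\perp b,\ x_W=0\},\qquad \mathcal H_1=\mathcal H_0\oplus\mathbb Rb .
$$

Let $M_0,M_1$ be their residual projections, with ranks $\nu_0$ and $\nu_0-1$, and let $P^0_d,P^1_d$ be the corresponding deletion laws. Then $M\preceq M_0$, $M_1\preceq M_0$, and $\nu_0-\nu$ is bounded. Put

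$$
z=\{(M_1)_T+\eta I\}^{-1}b_T,\qquad \tilde K=\langle b,z\rangle,\qquad v=M_1z .
$$

The leverages of $\mathcal H_1$ are at most $\max h_i+\|b\|_\infty^2$. Proposition 2 applied to $(\mathcal H_1,b)$ therefore gives $P^1_{d-1}(\tilde K<\lambda-\varepsilon)\to0$.

We transfer this to $P_d$. Use the coupling $C_1\subset C_0$ of Section 4 and order $C_0$ at random. Its first $d$ elements have law $P^0_d$. They include the first $d-1$ elements of $C_1$, which have law $P^1_{d-1}$. Since $\tilde K$ increases with $T$ by (4.2), $P_d^0(\tilde K<\lambda-\varepsilon)\to0$. Next, $|M_T|\le|(M_0)_T|$ gives

$$
P_d\le\binom{\nu_0}{d}\binom{\nu}{d}^{-1}P_d^0 ,
$$

and the factor is bounded by (C3). Hence $P_d(\tilde K<\lambda-\varepsilon)\to0$.

Now $U\perp z$ because the supports are disjoint. Also $U\perp\mathcal H_0$ and $z-v-\tilde Kb\in\mathcal H_0$. Thus

$$
\tilde K\langle U,b\rangle=-\langle U,v\rangle .
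$$

We have $v\perp b$ and $\|v\|^2\le\tilde K$. The rows of $M_1$ indexed by $W$ are those of the identity and $b_W=0$, so $v_W=0$. Splitting $U$ into $U^\tau$ and $U_J$, we obtain on $\{\tilde K\ge\lambda-\varepsilon\}$

$$
\sqrt{\lambda-\varepsilon}\,|\langle U,b\rangle|\le\big(\|U^\tau\|^2-\langle U^\tau,b\rangle^2\big)^{1/2}+\frac{\|U\|\,\|v_{J\setminus W}\|}{\sqrt{\lambda-\varepsilon}} .
$$

By Lemma 3 the last term has expectation $O(\sqrt\varepsilon)$. By (6.3), $\langle U^\tau,b\rangle=\langle U,b\rangle+o_P(1)$. Since $\varepsilon$ is arbitrary, the lemma follows. □

**PROPOSITION 3.** *Under (C1)–(C3), every subsequence has a further subsequence along which there are vectors $\zeta=\zeta(T)$ with $\|\zeta\|\le\|U\|$ and*

$$
\|\zeta\|^2\ge\lambda-o_P(1),\quad \|\zeta\|_\infty=o_P(1),\quad \|E\zeta\zeta^\top\|\to0,\quad \langle\zeta,U-\zeta\rangle=o_P(1). \tag{6.4}
$$

**PROOF.** Pass to a subsequence on which $E\|U^{1/j}\|^2$ has a limit $\ell_j$ for every positive integer $j$. Choose $\tau_n\to0$ so slowly that $V=U^{\tau_n}$ satisfies $E\|V\|^2\to\inf_j\ell_j$. Then

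$$
\lim_j\lim_nE\|U^{1/j}-V\|^2=0 .
$$

With (6.3), this shows that for any random vector $x$,

$$
\langle U-V,x\rangle=o_P(1)\quad\text{if }\ \|x\|=O_P(1)\text{ and }\|x\|_\infty=o_P(1). \tag{6.5}
$$

With Lemma 4, it shows that for every deterministic flat sequence of unit vectors $b$,

$$
\|V\|^2\ge(1+\lambda)\langle V,b\rangle^2-o_P(1). \tag{6.6}
$$

Let $Q=EVV^\top$, and let $\Lambda$ project on the eigenspaces of $Q$ with eigenvalue greater than $\varepsilon$. For fixed $\varepsilon>0$ its rank is bounded. A unit vector $b$ in its range has the form $Qx$ with $\|x\|\le1/\varepsilon$, so

$$
\|b\|_\infty\le\tau_nE\|V\|/\varepsilon. \tag{6.7}
$$

Apply (6.6) to arbitrarily fine finite nets of such vectors. This gives

$$
\|V\|^2\ge(1+\lambda)\|\Lambda V\|^2-o_P(1).
$$

Let $\varepsilon=\varepsilon_n\to0$ so slowly that this inequality remains true and $\tau_n/\varepsilon_n\to0$. Put $\zeta=V-\Lambda V$.

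Then $\|E\zeta\zeta^\top\|\le\varepsilon_n$, and $\|\zeta\|_\infty=o_P(1)$ by (6.7). By (6.5), $\langle\zeta,U-\zeta\rangle=\langle\zeta,U-V\rangle=o_P(1)$. Finally, (C2) and (6.5) give

$$
\|\Lambda V\|\ge\langle V-\zeta,a\rangle=1+o_P(1).
$$

Hence $\|\zeta\|^2\ge\lambda\|\Lambda V\|^2-o_P(1)\ge\lambda-o_P(1)$. □

## 7. Proofs of the main results

We identify the histogram through independent copies of the subset, in the spirit of Diaconis and Freedman (1984). Take $\sigma=1$.

**LEMMA 5.** *Assume (C4). If $x,x'$ are bounded deterministic sequences of vectors, $x$ is flat and $\langle x,x'\rangle\to0$, then*

$$
E\exp(\mathrm i\langle x+x',e\rangle)-\exp(-\|x\|^2/2)\,E\exp(\mathrm i\langle x',e\rangle)\to0 .
$$

**PROOF.** Let $J=\{j:|x'_j|^2>\|x\|_\infty\}$. Then $\|x_J\|^2\le\|x'\|^2\|x\|_\infty\to0$, so we may take $x_J=0$. Outside $J$, both $x+x'$ and $x'$ are flat, and their squared norms differ by $\|x\|^2+o(1)$. Apply the Lindeberg theorem to these two sums, which are independent of the errors in $J$. □

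**PROOF OF THEOREM 1.** Work along a subsequence from Proposition 3. Let $(U_j,\zeta_j)$, $j\ge1$, be independent copies of the pair of vectors $(U,\zeta)$, independent of $e$. Put $\psi_j=U_j-a-\zeta_j$ and

$$
Z_0=\langle a,e\rangle,\quad Z_j=\frac{\langle\zeta_j,e\rangle}{\|\zeta_j\|},\quad \rho_j=\sqrt\xi\,\|\zeta_j\|,\quad Y_j=\sqrt\xi\,\langle\psi_j,e\rangle ,
$$

with $Z_j=0$ if $\zeta_j=0$. Given $e$, the variables $S_j=\rho_jZ_j+Y_j$ are i.i.d. with law $F_n$. All these variables are tight, so we may assume that the whole array converges in distribution.

By (6.4) and independence, the inner products

$$
\langle a,\zeta_j\rangle,\qquad \langle a,\psi_j\rangle,\qquad \langle\zeta_j,\psi_l\rangle,\qquad \langle\zeta_j,\zeta_l\rangle\ \ (j\ne l)
$$

tend to zero in probability. The third includes the case $j=l$.

Condition on the subsets and apply Lemma 5. Take for $x$ a finite linear combination of $a$ and the $\zeta_j/\|\zeta_j\|$, and for $x'$ a finite linear combination of the $\psi_j$. Because the lemma holds for all admissible sequences, it also applies when its hypotheses hold in probability. It follows that in the limit $Z_0,Z_1,\dots$ are independent standard normal variables, independent of the exchangeable sequence $(\rho_j,Y_j)$. By (6.4), $\rho_j^2\ge1-\delta$ almost surely in the limit.

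Let $\mu$ be the de Finetti measure of this exchangeable sequence. Given $\mu$, the limiting $S_j$ are i.i.d. with law

$$
F=\int N(y,\rho^2)\,d\mu(\rho,y)=N(0,1-\delta)*G,
$$

where $G=\int N(y,\rho^2-1+\delta)\,d\mu(\rho,y)$. Moreover, $G$ is independent of $Z_0$.

The random measures $F_n$ are tight by (4.5). For bounded continuous $g_0,\dots,g_l$,

$$
E\Big[g_0(Z_0)\prod_{j=1}^l\int g_j\,dF_n\Big]=E\Big[g_0(Z_0)\prod_{j=1}^lg_j(S_j)\Big].
$$

These expectations converge to the corresponding ones for $F$, and they determine the joint law. Hence $(Z_0,F_n)\Rightarrow(Z,F)$.

By (2.1), $F_n$ has mean zero. By (4.5), truncating $x$ at $\pm C$ changes this mean by at most $1/C$ in expected absolute value. So $F$, and therefore $G$, has mean zero almost surely. Fatou's lemma gives

$$
1-\delta+E\int x^2\,dG\le\liminf\xi E\|U-a\|^2\le1. \tag{7.1}
$$

This completes the proof. □

**PROOF OF COROLLARY 1.** It suffices to work along the subsequences of Theorem 1. Put $\rho=\sqrt{1-\delta}$. The limit

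$$
F(x)=\int\Phi\{(x-y)/\rho\}\,dG(y)
$$

is continuous and strictly increasing. Hence the Kolmogorov distance from $\Phi$ and the relevant quantiles converge in distribution, jointly with $Z_0$.

Since $G$ has mean zero and $\sup|\Phi''|<1/4$, Taylor's formula gives

$$
|F(x)-\Phi(x/\rho)|\le\frac1{8\rho^2}\int y^2\,dG .
$$

The same bound with $G=N(0,\delta)$ compares $\Phi(x)$ with $\Phi(x/\rho)$. This proves (i).

Under $F$, an interval of length $2\ell$ has probability at most $2\Phi(\ell/\rho)-1$. This proves (ii), and (iii) follows from (ii).

By independence of $Z$ and $F$, the limiting coverage of the percentile interval is

$$
E\big[\Phi\{F^{-1}(1-\alpha)\}-\Phi\{F^{-1}(\alpha)\}\big].
$$

It is within $2E\sup|F-\Phi|$ of $1-2\alpha$, which gives (iv). If $\max h_i\to0$, then (i) holds for every $m$, and the last assertion follows. □

**PROOF OF THEOREM 2.** Begin with a one-way layout having $k-1=\lfloor(n-\sqrt n)/m\rfloor$ cells of size $m$, and one large cell containing the remaining $n_0\sim\sqrt n$ observations. Let $\theta_1$ be the average of the means of the small cells, and let $\theta_2$ be the mean of the large cell. Choose $r$ to satisfy (C3). Conditions (C1) and (C2) hold for both parameters.

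Here $|X_s^\top X_s|$ is the product of the retained cell counts. A weighted subset can therefore be drawn by choosing one observation uniformly from each cell, and then a simple random sample of $r-k$ of the others.

For $\theta_1$, $\|U\|^2$ is the average over small cells of $m$ divided by the retained count. By (3.1), $E\|U\|^2\to1+\lambda$, so $\xi E\|U-a\|^2\to1-\delta$. Then (7.1) forces every limit $G$ to be the point mass at zero.

For $\theta_2$, the retained count $r_0$ in the large cell satisfies $r_0/n_0\to1-q$ in probability. Take $\zeta=U-a$. This vector is flat in probability, and

$$
\xi\|\zeta\|^2=\xi(n_0/r_0-1)\to1 .
$$

By symmetry, $E\zeta\zeta^\top$ is a multiple of a projection of rank $n_0-1$. Its trace is bounded by (4.5), so its norm tends to zero. The proof of Theorem 1 now applies with $\psi_j=0$ and $\rho_j\to1$, and gives the limit $N(0,1)$.

It remains to remove the singular subsets. For fixed $n$, the weights, the leverages, the vector $a$, and the vectors $U$ of subsets of positive weight are continuous in $X$. Matrices in which every $k$ rows are independent are dense. Choose one for which the weights change by at most $1/n$ in total variation, and the other quantities just listed change by at most $1/n$ for both parameters. Each histogram then changes by $O(1/n)$ in expected bounded Lipschitz distance. The limits and (C1)–(C3) are preserved, and every $w_s$ is now positive. □

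## 8. Concluding remarks and further questions

Under (C1)–(C4), the unbiasedness in (2.1) extends to the histogram with a loss of at most $q^{m-1}$, and for integer $m$ no smaller bound is possible. This gives a rule for the subset size: choose $q$ so that $q^{m-1}$ is tolerable. Only the largest leverage has to be computed.

The exponential accuracy is not a consequence of determinant weights alone. In the unperturbed layout of Theorem 2, Wu's determinant-weighted *bootstrap* draws $r_0=1+\mathrm{Bin}(n-k,n_0/n)$ observations from the large cell. The expectation of its variance estimator for $\theta_2$, divided by the true variance, is

$$
(n_0-1)E(1/r_0)\to m/(m-1).
$$

At $m=10$ this is an error of 11%, whereas the half-sample jackknife has $\delta<0.2\%$.

Several questions remain open.

1. For noninteger $m$, Theorems 1 and 2 place the worst-case loss between $q^{\lceil m\rceil-1}$ and $q^{m-1}$. Is the smaller value correct?
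2. Condition (C3) excludes subsets that are a vanishing fraction of the data. If $m\to\infty$ and $m(1-q)\to C$, is the worst-case loss $\exp(-C)$?
3. What replaces $q^{m-1}$ for unequal error variances, or for the weighted jackknife in generalized linear models?
4. Our results are asymptotic and concern linear parameters, so they do not account for Wu's twelve-point simulation. Is there a useful finite-sample version?
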